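# Erasing Shortcuts with Blind Masks: Sharp Limits in a Multi-Token SCAP Diagnostic

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic context pretraining (SCAP) masks visual and text tokens alike. In its diagnostic model, this weakens a visual shortcut but does not remove it. We determine how much such *blind* masking can achieve when the mask ratio varies over time. We study the linear head of the diagnostic under population gradient flow, with $n$ redundant tokens, no rescaling and no limit on training time. Instruction tokens form at least a fixed fraction of the input and are learned at speed 1. Shortcut tokens have $k$ distinct speeds $g_j\ge1+\Delta$, with $\Delta>0$ fixed.

Blind masking can erase every shortcut exactly. The sharp leading-order threshold is $\log n\sim2\sum_j(g_j-1)^{-1}$ as this sum grows. In the worst case over speeds, the smallest attainable shortcut weight is $n^{-\pi\Delta/2+o(1)}$. For fixed speeds and token proportions and large $n$, erasure takes exactly $\lfloor k/2\rfloor+1$ constant-ratio masked stages. With fewer stages, the shortcut weight stays bounded away from zero for every $n$.

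## 1. Introduction

A vision–language–action policy can often infer the demonstrated action from the scene alone. If the scene is easier to learn from than the instruction, the policy comes to depend on it and fails when the two disagree.

Lin et al. [1] address this with SCAP: one stage of random token masking, followed by full-input training. The masks are blind, in that they treat visual and language tokens identically. Their diagnostic has one instruction cue and one visual copy that is learned $g>1$ times faster. Long pretraining at retention probability $q$ lowers the final visual coefficient from $g/(g+1)$ to $(gq+1)/((g+1)(1+q))$. As the authors note, some visual reliance always remains.

However, a real input repeats its information across many tokens, and it contains several shortcuts of different difficulty. The mask ratio also need not be constant. Hiding the shortcuts selectively would require knowing which tokens carry them. Can masks that treat all tokens alike remove every shortcut, and what does it take?

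We show that they can, provided the instruction is the slowest cue and is sufficiently redundant. Heavy masking teaches every token to predict the action by itself, so the full-input prediction becomes about $n$ times too large. Lifting the mask forces the model to shed this surplus, and fast tokens shed it first. A suitable schedule leaves all the remaining weight on the instruction.

Under the assumptions in the abstract, we contribute three sharp results:

- **Tokens.** Exact erasure has the threshold $\log n\sim2\sum_j(g_j-1)^{-1}$ (Theorem 1).
- **Rate.** Simple annealing leaves shortcut weight $O(n^{-\Delta})$. The optimal worst-case exponent is $\pi\Delta/2$, and it is attained without knowing the shortcut speeds (Theorem 2).
- **Stages.** For fixed speeds and proportions and large $n$, $\lfloor k/2\rfloor+1$ masked stages are necessary and sufficient. SCAP's single stage therefore suffices for one shortcut speed and fails for two (Theorem 3).

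## 2. Related Work

**Shortcuts and multimodal masking.** Unequal learning speeds are a known cause of modality dominance [2, 3]. Modality dropout counters it by hiding input streams at random [4] or according to their measured dominance [5]. The closest work is SCAP [1], which supplies our model and the two-token, constant-ratio analysis. Averaging the loss over masks is standard in dropout theory [6].

**Mask schedules.** Decreasing dropout or mask ratios helps empirically [7, 8]. Mignacco and Mori [9] compute dropout schedules by numerical optimal control in teacher–student models. Cai and Shi [10] study how the mask law affects identifiability in masked prediction. These works do not determine which of several equally predictive cues a schedule can select.

**Moment problems.** Our tools are classical. We use the moment method of control theory [11], where positivity constraints are known to force a waiting time [12]. Lemma 2 is an infinite–finite range inequality of the kind studied in [13, 14]. Nearly geometric interpolation nodes follow Newman [15], and bounded analytic functions are used for related extremal problems in [16]. The stage count uses Markov–Krein quadrature [17] and sign variation in tridiagonal systems [18].

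## 3. Blind Mask Schedules

The target is a fair sign $D$, and each of $n$ tokens equals $D$ on the training data. The tokens form classes $j=0,\dots,k$, with $k\ge1$. Class $j$ has $n_j\ge1$ tokens. Each token contributes $\sqrt{g_j}$ times its own trainable parameter times its value to the prediction, or zero if it is masked. Parameters start at zero, and

$$1=g_0<g_1<\dots<g_k,\qquad a_j=g_j-1,\qquad \Gamma=\sum_jn_jg_j .$$

Class 0 is the instruction, and the other classes are shortcuts. The direct head of [1] is the case $k=n_0=n_1=1$.

A mask law is *blind* if it retains each token with the same probability $q>0$ and each pair with the same probability $q\rho$. Independent retention gives $\rho=q$. Keeping one uniformly chosen token gives $\rho=0$, and complete inputs give $\rho=1$.

Let $w_j$ be the prediction coefficient of a token in class $j$. Write $W_j=n_jw_j$ for the share of the class and $s=\sum_jW_j$ for the total. The expected half-squared error has derivative $q[\rho s+(1-\rho)w_j-1]$ in one token's coefficient. After absorbing $q$ into the clock, gradient flow is

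$$\dot w_j=g_j\,[\,1-\rho s-(1-\rho)w_j\,],\qquad w_j(0)=0.\tag{1}$$

Define the *exposure* $\tau(t)=\int_0^t(1-\rho)$. A *schedule* is any measurable $\rho:[0,\infty)\to[0,1]$ with $\tau(\infty)<\infty$. This includes every finite mask curriculum followed by full-input training.

Under every schedule the shares converge to limits $W_j^\infty$ that sum to one (Appendix A), so the training error vanishes. Schedules differ in the *residual*

$$\mathcal R=\sum_{j\ge1}|W_j^\infty| .$$

Flipping shortcut tokens of total weight $w$ at test time gives loss $2w^2$. The worst such flip therefore costs between $\mathcal R^2/2$ and $2\mathcal R^2$.

Fix $\Delta>0$ and $\varphi\in(0,1)$. We call a model *admissible* if $a_1\ge\Delta$ and $n_0\ge\varphi n$.

### 3.1. Limits of Blind Masking

**Proposition 1.** *Every schedule satisfies $w_0^\infty\ge1/\Gamma$ and $1-w_1^\infty\le g_1(1-w_0^\infty)$.*

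Direct full-input training gives $w_0^\infty=1/\Gamma$. Blind masking thus never reduces reliance on the slowest class, and no other class can be the sole survivor. This is why we take the instruction to be slowest.

In the two-token model of [1], the second inequality gives $\mathcal R\ge1/(g_1+1)$ for every schedule. Erasure therefore requires redundancy. Appendix A contains the proof.

### 3.2. Selecting the Slowest Cue by Annealing

Let a prime denote differentiation in exposure. Whenever $v\le1<s$, the choice $\rho=(1-v)/(s-v)$ lies in $[0,1)$ and turns (1) into

$$w_j'=g_j(v-w_j).\tag{2}$$

We call $v$ the *drive*. Realizing it requires only the current value of $s$, which is the mean product of the target and the full-input prediction.

First use $\rho=0$ for one unit of exposure, so that $\frac12<w_j\le1$. Then set $v=0$, that is, $\rho=1/s$. Each weight decays as $e^{-g_j\tau}$ until $s$ reaches one. This takes finite exposure and infinite training time, since $dt=s\,d\tau/(s-1)$. In the limit $n_0w_0\le1$, so $e^{-\tau}\le2/n_0$. For admissible models,

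$$\mathcal R\le n(2/n_0)^{1+\Delta}\le(2/\varphi)^{1+\Delta}\,n^{-\Delta}.\tag{3}$$

The next two subsections improve this rule by adding a small ripple to the drive.

### 3.3. Erasing Shortcuts Exactly

Let $\Lambda=\sum_{j=1}^k1/a_j$. Each distinct speed is counted once, whatever its number of tokens.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C=C(\Delta,\varphi,\delta)$ such that, for every admissible model:*

1. *if $\log n\ge(2+\delta)\Lambda+C$, some schedule has $\mathcal R=0$;*
2. *if $\log n\le(2-\delta)\Lambda-C$, no schedule has $\mathcal R=0$.*

The schedule in part 1 depends on the model, but its masks are blind at all times. The threshold compares two lengths of exposure. The surplus created by heavy masking lasts for about $\log n$, while cancelling all the fast modes takes about $2\Lambda$. Appendix B proves both directions.

### 3.4. The Optimal Worst-Case Rate

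If the shortcuts have many distinct speeds, $\Lambda$ can far exceed $\log n$. Exact erasure is then impossible, but the residual can still be very small.

**Theorem 2.** *Fix $\Delta$ and $\varphi$. As $n\to\infty$,*

$$\sup_{\text{admissible models with }n\text{ tokens}}\ \ \inf_{\text{schedules}}\ \mathcal R\;=\;n^{-\pi\Delta/2+o(1)} .$$

*The upper bound is attained by one feedback rule that depends only on $n,\Delta,\varphi$ and observes $s$.*

The instruction's speed sets the unit of time, but the rule uses no individual shortcut speed. The lower bound applies even to schedules that know the whole model. Appendix C gives the proof.

### 3.5. The Number of Pretraining Stages

Now consider piecewise constant schedules with finitely many pieces. A *masked stage* is a piece with $\rho<1$. Full-input pieces are allowed anywhere and are not counted.

**Theorem 3.** *Fix the speeds and the proportions $p_j=n_j/n$, and let $N^*=\lfloor k/2\rfloor+1$.*

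1. *For all sufficiently large $n$, some schedule with $N^*$ masked stages, with $\rho$ positive and increasing, has $\mathcal R=0$.*
2. *There is $\varepsilon_0>0$, independent of $n$, such that every piecewise constant schedule with fewer than $N^*$ masked stages has $\mathcal R\ge\varepsilon_0$.*

For $k\ge2$, no choice of ratio or duration lets a single masked stage approach zero residual, however many tokens there are. Two masked stages erase up to three shortcut speeds, and each further stage handles two more. Appendix D obtains the stages from a quadrature rule and proves the lower bound.

### 3.6. Keeping the Joint Pathway Open

Heavy masks can violate the condition $\lambda(1+c)^2<q^2$ that protects the joint head in [1]. A full-input warm-up removes this difficulty.

If both joint cues are retained with probability $\chi$, the loss of that head is, up to a constant,

$$\tfrac12\big[\lambda(b+u+c)^2+\chi(1-[u]_+)^2\big].$$

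Assume $\lambda(1+c)^2<1$. By [1, Appendix D], full-input training from $(b,u)=(0,1)$ keeps $u>0$ and converges to the exact solution $(-c-1,1)$. Warm up until the distance to this point is below one. On that unit disc $u>0$, and for every $\chi\ge0$ the loss is convex and minimized at the center. No later mask can increase the distance, so the gate stays open.

The warm-up leaves $0\le W_j\le1$, and our constructions work from any such warm-up. Hence (3) and the upper bounds of Theorems 1–3 can all be achieved with the joint pathway active throughout.

## 4. Conclusion

In a multi-token version of the SCAP diagnostic, scheduling the mask ratio alone can leave all the weight on the slowest redundant cue. We determined the token threshold for doing so exactly, the optimal worst-case residual, and the number of stages required. The results assume a linear head, perfectly redundant cues and population gradient flow, and they do not charge for training time. We ran no experiments, so whether the advantage of decreasing mask ratios carries over to full policies remains open.

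---

**Organization.** Appendix A proves Proposition 1 and a moment identity used throughout. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A. Limits of Blind Masking

A linear differential system is *cooperative* if its off-diagonal coefficients are nonnegative. With nonnegative forcing, such a system preserves the nonnegative orthant.

### A.1. Bounds and Convergence

While $s\le1$, we have $1-\rho s\ge0$, so $w_j\ge0$ and hence $w_j\le1$. At all times,

$$\tfrac{d}{dt}(1-w_j)=g_j[\rho(s-1)-(1-\rho)(1-w_j)],$$

$$\tfrac{d}{dt}(s-1)=(1-\rho)\sum_jn_jg_j(1-w_j)-\rho\Gamma(s-1).$$

This system is cooperative, so its variables stay nonnegative once $s$ reaches one. Thus $w_j\le1$ and $0\le s\le n$ always, and the weights are bounded.

The last equation now has the form $\dot s=-\Gamma(s-1)$ plus an integrable term, so $s\to1$. The differences $d_j=w_0-w_j/g_j$ have integrable derivatives $(1-\rho)(w_j-w_0)$, so they converge. Since $\Gamma w_0=s+\sum_jn_jg_jd_j$, all weights converge.

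### A.2. Proof of Proposition 1

We have $\dot d_j=(1-\rho)(a_jw_0-g_jd_j)$. Substituting the formula for $\Gamma w_0$ gives a cooperative system for $d$ with nonnegative forcing. Hence $d_j\ge0$ and $\Gamma w_0\ge s\to1$.

Next let $\xi=g_1(1-w_0)-(1-w_1)$. Then $\xi(0)=a_1>0$ and $\dot\xi=g_1(1-\rho)[a_1(1-w_0)-\xi]$. Since $w_0\le1$, we get $\xi\ge0$. ∎

### A.3. The Moment Identity

The equation

$$\sum_{i=0}^k\frac{n_ig_i}{z-a_i}=0\tag{4}$$

has one root $z_j$ in each interval $(a_{j-1},a_j)$, for $1\le j\le k$.

Let $S(y)$ be the value of $s$ when the remaining exposure $\tau(\infty)-\tau(t)$ equals $y$. This is well defined for all but countably many $y$. Set $S(y)=0$ for $y>\tau(\infty)$. Then $0\le S\le n$, and

$$F(z)=\int_0^\infty e^{-(1+z)y}S(y)\,dy$$

is entire.

**Lemma 1.** *Every schedule satisfies*

$$1-z_jF(z_j)=\sum_{i=1}^k\frac{a_iW_i^\infty}{a_i-z_j},\qquad1\le j\le k.\tag{5}$$

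*In particular, $\mathcal R=0$ if and only if $F(z_j)=1/z_j$ for all $j$.*

*Proof.* Put $Y=\sum_{i=0}^kW_i/(z_j-a_i)$. By (1) and (4),

$$\dot Y=-(1-\rho)\sum_i\frac{g_iW_i}{z_j-a_i}=(1-\rho)\,[\,s-(1+z_j)Y\,].$$

Since $Y(0)=0$, integration gives $Y(\infty)=F(z_j)$. Using $\sum_iW_i^\infty=1$ yields (5). The last claim holds because the Cauchy matrix $(1/(a_i-z_j))$ is invertible. ∎

## B. Erasing Shortcuts Exactly

For a finite or countable set $A\subset[\Delta,\infty)$, write

$$\Lambda_A=\sum_{\alpha\in A}\frac1\alpha,\qquad B_A(z)=\prod_{\alpha\in A}\frac{\alpha-z}{\alpha+z}.$$

### B.1. A Range Inequality

**Lemma 2.** *Given $\Delta,\delta>0$, there are $\gamma,T_0>0$ with the following property. If $T\ge\max\{T_0,(2+\delta)\Lambda_A\}$, every finite linear combination $f$ of the functions $e^{-\alpha t}$, $\alpha\in A$, satisfies*

$$\sup_{t\ge T}|f(t)|\le e^{-\gamma T}\|f\|_{L^2(0,T)} .$$

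*Proof.* We may take $A$ finite. Let $\hat f$ be the Laplace transform and $\|f\|$ the norm in $L^2(0,\infty)$.

The rational function $\hat f/B_A$ vanishes at infinity, and its poles are simple and lie in $A$. On the imaginary axis it has the same modulus as $\hat f$. By Plancherel, $(\hat f/B_A)(-z)$ is the Laplace transform of a function of norm $\|f\|$. Cauchy–Schwarz gives

$$|\hat f(-x+iy)|\le|B_A(-x+iy)|\,\|f\|/\sqrt{2x},\qquad x>0 .$$

Choose $\epsilon\in(0,1/3)$ with $\theta:=2/((2+\delta)(1-3\epsilon))<1$. On the wedge $x=\epsilon(\Delta+|y|)$,

$$(\alpha-x)^2+y^2\ge(1-2\epsilon)\alpha^2-2\epsilon\alpha|y|+y^2\ge(1-3\epsilon)\alpha^2 .$$

Therefore, on the wedge,

$$\log|B_A|=\frac12\sum_{\alpha}\log\Big(1+\frac{4\alpha x}{(\alpha-x)^2+y^2}\Big)\le\frac{2\Lambda_Ax}{1-3\epsilon}\le\theta Tx .$$

All poles of $\hat f$ lie to the left of the wedge, so we may invert the transform along it. For $t\ge T\ge1$,

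$$|f(t)|\le C\|f\|\int_{\epsilon\Delta}^\infty e^{-(1-\theta)tx}dx\le C'e^{-2\gamma t}\|f\|,\qquad2\gamma=(1-\theta)\epsilon\Delta .$$

The constants depend only on $\Delta$ and $\delta$. For large $T_0$, integrating the square of this bound over $[T,\infty)$ gives $\|f\|\le2\|f\|_{L^2(0,T)}$. Enlarging $T_0$ so that $2C'e^{-\gamma T_0}\le1$ completes the proof. ∎

### B.2. Annealing with a Ripple

Put $T=\log(\varphi n)-2$ and $\eta=e^{-\gamma T}$. Suppose that $T\ge(2+\delta)\Lambda_A$ and that $T$ is large in terms of $\Delta,\varphi,\delta$.

**The drive.** By Lemma 2, the functional $f\mapsto\sum_{l\ge1}e^{-l}f(T+l)$ has norm at most $\eta$ on the span of the exponentials in $L^2(0,T)$. By Riesz representation, there is a real function $r$ supported in $[0,T]$, with $\|r\|_2\le\eta$, such that

$$E(z)=\sum_{l\ge1}e^{-l}e^{-z(T+l)}-\int_0^Te^{-z(T-y)}r(y)\,dy$$

vanishes on $A$. On the right half-plane, $|E|\le1/(e-1)+\eta\sqrt T\le1$. Dividing out the zeros and applying the maximum principle gives $|E|\le|B_A|$ there. Define

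$$v(\tau)=-\int_{\tau-1}^{\tau}e^{-y}r(y)\,dy .$$

This drive is continuous and supported in $[0,T+1]$, and $|v(\tau)|\le\eta e^{1-\tau}\le\frac12$.

**An ideal start.** Restart the exposure clock and suppose first that all $w_j(0)=1$. Equation (2) gives

$$w_j(\tau)=e^{-g_j\tau}\Big[1+g_j\int_0^\tau e^{g_jy}v(y)\,dy\Big].$$

By Fubini, $g_j\int_0^{T+1}e^{g_jy}v\,dy=-(e^{g_j}-1)\int_0^Te^{a_jy}r\,dy$. Since $1/(e^{g_j}-1)=\sum_{l\ge1}e^{-l}e^{-a_jl}$, we obtain

$$w_j(T+1)=(1-e^{-g_j})\,e^{-T}E(a_j).\tag{6}$$

To check that the drive is realizable, use the bound on $v$:

$$w_0(\tau)\ge e^{-\tau}(1-e\eta\tau),\qquad w_j(\tau)\ge-e\eta(1+1/\Delta)e^{-\tau}\quad(j\ge1).$$

For large $T$, it follows that $s\ge\frac12\varphi ne^{-\tau}\ge e/2>1$ on $[0,T+1]$.

**The actual start.** Begin with $\rho=0$ for exposure $M\ge\log(10n)$. From any weights in $[0,1]$, this gives $|1-w_j|\le e^{-M}$. Now apply the same drive. Each weight differs from its ideal value by at most $e^{-M}$, so $s\ge e/2-1/10>1$.

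After exposure $T+1$, use $v=0$ until $s$ reaches one, as in Section 3.2. This only shrinks each $|w_j|$. By (6),

$$\mathcal R\le\frac{e^2}{\varphi}\max_{j\ge1}|B_A(a_j)|+ne^{-M}.\tag{7}$$

**Proof of Theorem 1, part 1.** Take $A=\{a_1,\dots,a_k\}$. For large $C$, the requirements on $T$ hold. By (6), the shortcut weights at exposure $T+1$ have size at most $e^{-M}$.

The functions $e^{g_j\tau}$ are linearly independent on $[0,T+1]$. We can therefore cancel these $k$ errors exactly by adding to $v$ a continuous function on that interval of size $O(e^{-M})$. The implied constant depends on the model but not on $M$. For large $M$, the strict inequalities $v<1<s$ persist. The final phase $v=0$ keeps the shortcut weights at zero. ∎

### B.3. An Obstruction for Every Schedule

Fix $0<\epsilon\le1/4$. On the half-plane $\Omega=\{\operatorname{Re}z>-2\epsilon\}$, set

$$G(z)=\frac{1-zF(z)}{z+4\epsilon},$$

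and let $\|G\|$ be its supremum norm there.

**Lemma 3.** *Every schedule satisfies $G(-\epsilon)\ge1$ and $\|G\|\le3n^{\epsilon/(1-2\epsilon)}G(-\epsilon)$.*

*Proof.* We have $G(-\epsilon)=\frac13(F(-\epsilon)+1/\epsilon)\ge1$.

On $\Omega$, $|z+4\epsilon|\ge\max\{|z|,2\epsilon\}$. Since $S\ge0$, this gives $\|G\|\le F(-2\epsilon)+1/(2\epsilon)$. Split the integral at $y_*=\log n/(1-2\epsilon)$ and use $S\le n$ on the tail:

$$F(-2\epsilon)\le e^{\epsilon y_*}F(-\epsilon)+2 .$$

As $2\le1/(2\epsilon)$, we conclude that $\|G\|\le e^{\epsilon y_*}(F(-\epsilon)+1/\epsilon)$. ∎

For $I\subseteq\{1,\dots,k\}$, the Blaschke product of $\Omega$ with zeros $z_j$, $j\in I$, is

$$Q(z)=\prod_{j\in I}\frac{z_j-z}{z_j+z+4\epsilon}.$$

Using $z_j<a_j$ and $(1-x)/(1+x)\le e^{-2x}$ for $0\le x<1$, we get

$$0<Q(-\epsilon)\le\exp\Big(-\sum_{j\in I}\frac{2\epsilon}{a_j+2\epsilon}\Big).\tag{8}$$

**Proof of Theorem 1, part 2.** If $\mathcal R=0$, Lemma 1 shows that $G$ vanishes at every $z_j$. With $I=\{1,\dots,k\}$, the maximum principle gives $G(-\epsilon)\le\|G\|\,Q(-\epsilon)$. Lemma 3 and (8) then yield

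$$\log n\ge\frac{2(1-2\epsilon)}{1+2\epsilon/\Delta}\,\Lambda-\frac{\log3}{\epsilon}.$$

Choose $\epsilon$ so that the coefficient of $\Lambda$ is at least $2-\delta$, and take $C>(\log3)/\epsilon$. ∎

## C. The Optimal Worst-Case Rate

Let $\ell(x)=\log\coth(|x|/2)$. This function is positive and decreasing in $|x|$, and

$$\int_0^\infty\ell=\frac{\pi^2}4,\qquad-\log\Big|\frac{\cosh x-\cosh y}{\cosh x+\cosh y}\Big|=\ell(x-y)+\ell(x+y).\tag{9}$$

### C.1. The Upper Bound

Take $A=\{\Delta\cosh((l-\frac12)h):l\ge1\}$. Since $\int_0^\infty\operatorname{sech}=\pi/2$, we have $\Lambda_A\le(1+\pi/(2h))/\Delta$. Choose $h$ by

$$(2+\delta)\Big(1+\frac{\pi}{2h}\Big)=\Delta T,$$

so that Appendix B.2 applies for large $n$.

Any $a\ge\Delta$ can be written as $\Delta\cosh y$. By (9),

$$-\log|B_A(a)|=\sum_{l\in\mathbb Z}\ell\big((l-\tfrac12)h-y\big)\ge2\sum_{l\ge1}\ell(lh)\ge\frac2h\int_h^\infty\ell=\Big(\frac{\pi\Delta}{2+\delta}+o(1)\Big)\log n .$$

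Apply (7) with $M=n$, and let $\delta$ tend to zero slowly with $n$. This gives $\mathcal R\le n^{-\pi\Delta/2+o(1)}$ for all admissible models. The drive depends only on $n,\Delta,\varphi$.

### C.2. The Lower Bound

**A hard model.** Fix $\epsilon\in(0,1/4]$ and $\Theta>0$. Below, the positive constants $c_1$ and $C$ depend only on $\epsilon,\Theta,\Delta,\varphi$ and may change between occurrences. For $k\ge2$, set $h=\Theta/(k-1)$ and

$$a_j+2\epsilon=(\Delta+2\epsilon)\cosh((j-1)h),\qquad1\le j\le k .$$

Use $I=\{2,\dots,k\}$. Let $k$ be the least integer for which the right side of (8) is at most $\frac16n^{-\epsilon/(1-2\epsilon)}$. A Riemann sum gives

$$\frac1h\sim\frac{(\Delta+2\epsilon)\log n}{2(1-2\epsilon)\int_0^\Theta\operatorname{sech}} .\tag{10}$$

Take $n_0=\lceil\varphi n\rceil$ and divide the other tokens as evenly as possible. For large $n$ this model is admissible. Consider any schedule for it.

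**Separation of the roots.** Consecutive $a_i$ differ by at least $c_1h^2$, and $n_ig_i\ge c_1h\Gamma$ for all $i$. Suppose $a_i$ is nearest to a root of (4), at distance $d$. Every other $a_{i'}$ is then at distance at least $c_1h^2/2$, so (4) gives $n_ig_i/d\le2\Gamma/(c_1h^2)$. Hence $d\ge c_1h^3$. By (5),

$$|G(z_j)|\le Ch^{-3}\mathcal R .$$

For $j\in I$, write $z_j+2\epsilon=(\Delta+2\epsilon)\cosh\beta_j$ with $\beta_j>0$. The points $\pm\beta_j$ lie in distinct cells of the lattice $h\mathbb Z$, at distance at least $c_1h^3$ from the lattice. Let $Q_j$ be $Q$ with its $j$th factor removed. By (9),

$$-\log|Q_j(z_j)|\le2\ell(c_1h^3)+2\sum_{l\ge1}\ell(lh)\le C\log\frac1h+\frac{\pi^2}{2h}.$$

Consequently,

$$\Xi:=\sum_{j\in I}\frac{|G(z_j)|}{|Q_j(z_j)|}\le h^{-C}e^{\pi^2/(2h)}\,\mathcal R .$$

**Interpolation.** The function $L=\sum_{j\in I}G(z_j)Q_j/Q_j(z_j)$ is bounded by $\Xi$ on $\Omega$, and $G-L$ vanishes at the zeros of $Q$. By the maximum principle, Lemma 3 and the choice of $k$,

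$$G(-\epsilon)\le\Xi+(\|G\|+\Xi)\,Q(-\epsilon)\le2\Xi+\tfrac12G(-\epsilon).$$

Thus $\Xi\ge1/4$, and $\mathcal R\ge\frac14h^Ce^{-\pi^2/(2h)}$ for every schedule. By (10), this bound equals $n^{-\kappa+o(1)}$ with

$$\kappa=\frac{\pi^2(\Delta+2\epsilon)}{4(1-2\epsilon)\int_0^\Theta\operatorname{sech}} .$$

Letting $\epsilon\to0$ and $\Theta\to\infty$ gives $\kappa\to\pi\Delta/2$, which proves Theorem 2. ∎

## D. The Number of Pretraining Stages

### D.1. Tridiagonal Coordinates

Let $P_0=1,P_1,\dots,P_k$ be the orthonormal polynomials for the probability weights $n_jg_j/\Gamma$ at the nodes $g_j$. Their zeros lie in $(1,g_k)$, so we can choose their signs to make $P_i(1)>0$. Their leading coefficients then alternate in sign.

Write $\mathbf P=(P_0,\dots,P_k)^\top$. The three-term recurrence and orthogonality give

$$g_j\mathbf P(g_j)=J\,\mathbf P(g_j),\qquad\sum_jn_jg_j\mathbf P(g_j)=\Gamma\mathbf e_0 .\tag{11}$$

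Here $J$ is symmetric and tridiagonal, with strictly negative entries next to the diagonal and with eigenvalues $g_0,\dots,g_k$. The polynomials, the matrix $J$ and the roots $z_j$ depend only on the speeds and proportions.

### D.2. Sufficiency

Put $N=N^*$ and $\zeta_j=1+z_j$. If $k$ is even, add any $\zeta_{k+1}>\zeta_k$, so that there are $2N-1$ exponents.

**Quadrature.** We use the Markov–Krein theorem [17, Chapter II] in the following form. For a Chebyshev system of $2N-1$ continuous functions on $[0,1]$, every finite positive measure with infinite support has the same moments as a positive measure with $N$ atoms, one at $1$ and the others in $(0,1)$.

Apply this to the functions $\xi^{\zeta_j-\zeta_1}$ and the measure $\xi^{\zeta_1-2}d\xi$, and substitute $\xi=e^{-y}$. We obtain nodes $0=y_0<\dots<y_{N-1}$ and weights $\omega_i>0$ with

$$\sum_{i=0}^{N-1}\omega_ie^{-\zeta_jy_i}=\frac1{\zeta_j-1},\qquad1\le j\le2N-1.\tag{12}$$

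The Jacobian of the left side in $(\omega_0,\dots,\omega_{N-1},y_1,\dots,y_{N-1})$ is invertible. Otherwise a nonzero sum of $2N-1$ real exponentials would vanish at $y_0$ and doubly at each other node. Such a sum has at most $2N-2$ real zeros, counted with multiplicity.

**The schedule.** Let the weights and the nonzero nodes vary in a small closed ball around this solution. Choose a large $y_N$ and set $H_i=1+\omega_0+\dots+\omega_i$. Use $\rho=1/H_i$ while the remaining exposure lies in $(y_i,y_{i+1})$, and finish with full inputs. This schedule has $N$ masked stages with increasing $\rho$.

Within a stage, put $x=\sum_jW_j\mathbf P(g_j)-\mathbf e_0/\rho$, so that $x_0=s-1/\rho$. By (1) and (11),

$$x'=-Jx-\frac{\Gamma\rho}{1-\rho}\,x_0\mathbf e_0-\frac{J\mathbf e_0}{\rho}.$$

Since $J$ is positive definite, $|x|$ grows at rate at most $|J\mathbf e_0|/\rho$. For fixed $y_N$, it is therefore bounded in all stages, independently of $n$. The first row then reads $x_0'=-\Gamma\rho x_0/(1-\rho)+O(1)$, which gives $\int|s-1/\rho|\,d\tau=O(1/n)$. Uniformly on the ball,

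$$F(z_j)=\frac1{\zeta_j}\Big[1+\sum_i\omega_ie^{-\zeta_jy_i}-H_{N-1}e^{-\zeta_jy_N}\Big]+O(1/n).$$

Drop the $y_N$ term and the error. By (12), the resulting map into $\mathbb R^k$ takes the value $(1/z_j)_{j\le k}$ at the center of the ball, where its derivative is surjective. Composing with a local right inverse and applying Brouwer's theorem shows that every continuous map sufficiently close to it also takes this value.

Choose $y_N$ large and then $n$ large. Some parameters in the ball then give $F(z_j)=1/z_j$ for all $j\le k$, and Lemma 1 gives $\mathcal R=0$. ∎

### D.3. Necessity

Without masked stages, $\mathcal R=1-n_0/\Gamma$, which is a positive constant. Now take a schedule with $N\ge1$ masked stages and $\mathcal R<\varepsilon_0$. We show that $k\le2N-1$ if $\varepsilon_0$ is small. All constants below are independent of $n$ and of the schedule.

**An annealing path with the same endpoint.** By linear independence of the exponentials, there is a smooth $U$ supported in $(1,2)$, with $\|U\|_{C^1}\le C\mathcal R$, such that

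$$W_j^*(y)=\mathbf 1_{j=0}\,e^y+p_jg_j\int_y^\infty e^{-g_j(y'-y)}U(y')\,dy'$$

satisfies $W_j^*(0)=W_j^\infty$ for $0\le j\le k$. When $y$ is read as remaining exposure, these shares follow (2) with drive $v^*=U/n$. Put

$$s^*=\sum_jW_j^*,\qquad\rho^*=\frac{1-v^*}{s^*-v^*}.$$

On $[0,2]$, $\rho^*$ is within $O(\mathcal R)$ of $e^{-y}$ in $C^1$, and beyond that interval it equals $e^{-y}$. For small $\varepsilon_0$, it follows that $s^*>v^*$ and that $\rho^*$ is strictly decreasing in $y$, with $\rho^*(0)=1$.

Evaluate the starred quantities at $y=\tau(\infty)-\tau(t)$, and set $x=\sum_j(W_j-W_j^*)\mathbf P(g_j)$. By (1) and (11),

$$\dot x=-(1-\rho)Jx+\Gamma(\psi-\rho x_0)\mathbf e_0,\qquad\psi=(s^*-v^*)(\rho^*-\rho).\tag{13}$$

Initially $x_i=-P_i(1)e^{\tau(\infty)}+O(\mathcal R)<0$ for every $i$.

**At most $2N-1$ sign changes.** During a full-input piece, $\psi\le0$. During a masked stage, $\rho^*$ increases with time, so $\psi$ can change sign only from negative to positive.

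Let $t_1$ be the end of the last masked stage. Then $[0,t_1]$ splits into $2N$ consecutive intervals, some possibly empty, on which $\psi\le0$ and $\psi\ge0$ alternately. Set $x_{-1}=-1$ and $x_{-1}=+1$ on these intervals, respectively, so that $\psi=|\psi|x_{-1}$.

On each interval, the vector $(x_{-1},x_0,\dots,x_k)$ solves a cooperative tridiagonal system. Such a flow cannot increase the number of sign changes, with zeros ignored [18]. Indeed, it is a limit of products of positive diagonal scalings and additions of a nonnegative multiple of one coordinate to a neighbor. None of these operations increases the count, and the count is lower semicontinuous.

The count starts at zero and rises by at most one whenever $x_{-1}$ switches. It is therefore at most $2N-1$ on $[0,t_1]$.

**At least $k$ sign changes.** After $t_1$, the coordinates $x_1,\dots,x_k$ are constant by (13), and $x\to0$. Hence they all vanish at $t_1$.

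Just before $t_1$ we have $y<1$, so $\psi$ and $x$ are analytic up to and including $t_1$. Also $\psi\not\equiv0$ there. If $x_k$ vanished identically, reading (13) from the last row upward would give $x\equiv0$ and then $\psi\equiv0$. So $x_k$ has a nonzero leading term, a multiple of $(t_1-t)^m$ with $m\ge1$.

For $i\ge1$, row $i$ of (13) is

$$|J_{i,i-1}|\,x_{i-1}=\frac{\dot x_i}{1-\rho}+J_{ii}x_i+J_{i,i+1}x_{i+1},$$

with the last term absent for $i=k$. Proceed downward from $i=k$. Since $x_i(t_1)=0$ and $x_{i+1}$ vanishes to higher order, the derivative dominates the right side. Thus $x_{i-1}$ vanishes to one lower order than $x_i$ and has the opposite sign just before $t_1$.

The vector $x$ therefore has $k$ sign changes just before $t_1$. We conclude that $k\le2N-1$, that is, $N\ge\lfloor k/2\rfloor+1$. ∎
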